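# The sharp price of adaptation over Besov balls in a mixture density model

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate a bounded density $f$ on the unit cube, under $L^p$ loss with $1\le p<\infty$, from $n$ observations of $\theta h+(1-\theta)f$. The ratio $\theta$ and the density $h$ are known and arbitrary. For any finite family of Besov balls and every $(n,\theta,h)$, we determine, up to logarithmic factors, the price of not knowing which ball contains $f$. We then find the sharp worst-case exponent of this price as a power of the minimax risks. The price is logarithmic for all $(\theta,h)$ if and only if no two balls $B^{s_1}_{r_1,q_1}$, $B^{s_2}_{r_2,q_2}$ of the family satisfy
$$s_1>s_2,\qquad s_1r_1<\min\{s_2r_2,d\},\qquad p<r_1\Big(1+\frac{s_1-s_2}{\min\{s_2,d/2\}}\Big).$$
Otherwise, for a fixed bounded $h$ and a sequence $\theta\to1$, every estimator loses a power of $n$ along a subsequence.

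**Keywords:** adaptive estimation; mixture model; Besov space; oracle inequality; Hausdorff content

**Mathematics Subject Classification:** 62G07, 62G20, 62C20

## 1. Introduction

A central fact of nonparametric density estimation is that smoothness need not be known: under $L^p$ loss, one estimator is nearly minimax over a whole scale of Besov balls [7, 9]. This paper asks when that fact survives the presence of a known background. Let $X_1,\dots,X_n$ be i.i.d. with density
$$g_f(x)=\theta h(x)+(1-\theta)f(x),\qquad x\in\mathbb R^d. \tag{1.1}$$
The ratio $\theta\in(0,1)$ and the density $h$ are known, and $f$ is an unknown bounded density on $\mathbb I=[0,1)^d$. The model arises in contamination problems and in multiple testing, where $\theta$ is often close to one.

Wavelet estimators for (1.1) were studied by Kou and Chen [10], Liang and Kou [15], and Kou and Liang [11]. Cao [4] used the Goldenshluger–Lepski rule to obtain one estimator for the Besov scale $B^s_{r,q}$, including the range $s\le d/r$, whose optimality he left open. In these works $\theta$ is fixed and $h$ is bounded, so the background affects only constants.

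Without those restrictions, the noise level varies in space, as in regression with an irregular design. Gaïffas [8] and Antoniadis et al. [1] treated designs with isolated singularities. Schmidt-Hieber and Zamolodtchikov [19] treated Lipschitz functions under doubling designs. Krieg and Sonnleitner [12] characterized noiseless recovery from arbitrary points when $s>d/r$.

Obstructions to adaptation are well known for pointwise loss. Lepski [14] found a logarithmic price, and Cai and Low [3] expressed the price for linear functionals through a between-class modulus. Liu and Gao [16] found further obstructions when the contamination is unknown.

We show that adaptation can fail by a power of $n$ under a global loss with a completely known background, and we determine exactly when. Put $t_i=\min\{s_ir_i,d\}$. For two balls numbered so that $t_1\le t_2$, let $\chi_{12}=\chi_{21}=1$ if $t_1=t_2$, and otherwise let
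$$\chi_{12}=\chi_{21}=\min\Big\{1,\frac p{\bar p}\Big\},\qquad \bar p=\frac{s_1\min\{p,r_1\}+(p-r_1)_+(s_2-d/2)_+}{s_2}. \tag{1.2}$$
For a finite family of balls with minimax risks $\mathcal R_i$, our contributions are the following.

- For every $(n,\theta,h)$, the price of adaptation is determined, up to logarithms, by the $\mathcal R_i$ and a two-point modulus between pairs of balls (Theorem 5.1).
- Up to logarithms, the price is at most $\max_{i,k}(\mathcal R_i+\mathcal R_k)^{\chi_{ik}-1}$, and no exponent $\chi_{ik}<1$ can be increased (Theorem 5.2). This gives the criterion in the abstract (Corollary 5.1).
- For an explicit pair of balls, adaptation also fails with $\theta$ fixed, if $h$ may depend on $n$ (Example 6.2).

Section 2 introduces the spaces and a data-driven estimator, and Section 3 proves its oracle inequality. Section 4 contains three auxiliary propositions. The main theorems are in Section 5, examples in Section 6, and conclusions in Section 7.

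## 2. Function spaces and data-driven estimator

Throughout, $n\ge8$, $L=\ln n$, $\varepsilon=1-\theta$, $1\le p<\infty$ and $M>1$. We fix an integer $\nu$ larger than all smoothness indices considered. The constants in $\lesssim$, $\gtrsim$ and $\sim$ may depend on $d,p,\nu,M$ and the family of balls. They do not depend on $n$, $\theta$ or $h$.

### 2.1. Multiresolution and function spaces

Let $\mathcal D_j$ be the set of dyadic cubes $Q\subset\mathbb I$ of level $j$, that is, of side $\ell(Q)=2^{-j}$. Let $P_j$ be the orthogonal projection of $L^2(\mathbb I)$ onto the functions that are polynomials of degree less than $\nu$ on each $Q\in\mathcal D_j$. For $s>0$ and $r,q\in[1,\infty]$, set
$$\|f\|_{B^s_{r,q}}=\|f\|_r+\big\|(2^{js}\omega_\nu(f,2^{-j})_r)_{j\ge0}\big\|_{l_q},$$
where $\omega_\nu$ is the modulus of smoothness of order $\nu$ on $\mathbb I$. The ball $B^s_{r,q}(M)$ consists of the densities on $\mathbb I$ with $\|f\|_{B^s_{r,q}}\le M$ and $\|f\|_\infty\le M$. It is convex and contains the constant $1$.

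**Lemma 2.1.** *(i) Every $u\in B^s_{r,q}(M)$ satisfies*
$$\|u\|_\infty\lesssim1,\qquad \|u-P_ju\|_r\lesssim2^{-js}\quad(j\ge0). \tag{2.1}$$
*The operators $P_j$ are uniformly bounded on $L^\infty$.*

*(ii) Let $l\ge0$. If a smooth function $u$ has support of measure at most $v$, and its derivatives of each order $0\le\kappa\le\nu$ are $\lesssim2^{l\kappa}$, then $\|u\|_{B^s_{r,q}}\lesssim2^{ls}v^{1/r}$.*

Part (i) is standard [6]. It implies that the ball is totally bounded in $L^p$. Part (ii) follows from $\omega_\nu(u,2^{-j})_r\lesssim v^{1/r}\min\{1,2^{(l-j)\nu}\}$.

For a finite family $\mathcal F_i=B^{s_i}_{r_i,q_i}(M)$, define
$$\mathcal R(\hat f,\mathcal F_i)=\sup_{f\in\mathcal F_i}\big(E\|\hat f-f\|_p^p\big)^{1/p},\qquad \mathcal R_i=\inf_{\hat f}\mathcal R(\hat f,\mathcal F_i).$$
The *price of adaptation* is
$$\Pi=\Pi(n,\theta,h)=\inf_{\hat f}\max_i\frac{\mathcal R(\hat f,\mathcal F_i)}{\mathcal R_i}.$$

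### 2.2. Information

On $\mathbb I$, define
$$\iota=\frac{n\varepsilon^2}{\theta h+\varepsilon}\le n\varepsilon,\qquad d\mu=\iota\,dx,\qquad\|u\|_\mu^2=\int u^2\,d\mu .$$
If $f,f'\le M$, then $g_f,g_{f'}\le M(\theta h+\varepsilon)$ on $\mathbb I$, so
$$n\int\big(\sqrt{g_f}-\sqrt{g_{f'}}\big)^2\ge\frac{\|f-f'\|_\mu^2}{4M}. \tag{2.2}$$
If $f,f'\ge1/2$, the left side is at most $\|f-f'\|_\mu^2/2$. Hence the laws of the samples satisfy
$$\mathrm{TV}(\mathbb P_f,\mathbb P_{f'})\le\tfrac12\qquad\text{if } f,f'\ge\tfrac12\text{ and }\|f-f'\|_\mu\le\tfrac12 . \tag{2.3}$$
In analogy with [3], the between-class modulus is
$$\Omega_{ik}=\sup\{\|f-f'\|_p:\ f\in\mathcal F_i,\ f'\in\mathcal F_k,\ \|f-f'\|_\mu\le1\}.$$

When $s<d/r$, a function can be altered on a thin set at little cost in norm, so information on such a set is of no use. We discard it with a device modelled on Molchanov's negligible sets in spectral theory [18].

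Let $0\le\alpha<d$ and $\gamma=2^{-d-3}$. A set $F$ is *negligible* in a dyadic cube $Q$ if it is a finite union of dyadic cubes $R\subset Q$ with $\sum_R\ell(R)^\alpha\le\gamma\ell(Q)^\alpha$. This implies $\sum_R|R|\le\gamma|Q|$. Set
$$J_\alpha(Q)=\inf\{\mu(Q\setminus F):\ F\text{ negligible in }Q\}\le n|Q|.$$

A triple $(j,a,U)$ is *admissible* for $(\alpha,s,r)$ if $0<a\le1$, the set $U$ is a nonempty union of cubes $Q\in\mathcal D_j$ with $a^2J_\alpha(Q)\le1$, and
$$a|U|^{1/r}\le2^{-js}. \tag{2.4}$$
Define
$$\Psi_\alpha(s,r)=\sup\{a|U|^{1/p}:\ (j,a,U)\text{ admissible}\}.$$
The triple $(0,n^{-1/2},\mathbb I)$ is admissible, so $n^{-1/2}\le\Psi_\alpha(s,r)\le1$. For the ball $\mathcal F_i$ we write $\alpha_i=d-t_i$ and $\Psi_i=\Psi_{\alpha_i}(s_i,r_i)$.

The next lemma is a weighted form of Frostman's construction [17].

**Lemma 2.2.** *If $J_\alpha(Q)\ge1$, there is a probability density $w_Q$ on $Q$ such that*
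$$w_Q\le\frac{\iota}{J_\alpha(Q)}\le n,\qquad \int_Rw_Q\le\frac1\gamma\Big(\frac{\ell(R)}{\ell(Q)}\Big)^\alpha\quad\text{for all dyadic }R\subset Q .$$

*Proof.* Write $c(R)=(\ell(R)/\ell(Q))^\alpha$, and start with $w=\gamma\iota\mathbf 1_Q/J_\alpha(Q)$. Since $w\le n$, every $R$ with $\ell(R)^{d-\alpha}\le1/n$ satisfies $\int_Rw\le c(R)$. Visit the finitely many remaining cubes from the finest level to the coarsest. Whenever $\int_Rw>c(R)$, multiply $w$ on $R$ by the factor that gives equality. At the end, $\int_Rw\le c(R)$ for all $R$.

Let $F$ be the union of the maximal cubes that were rescaled. Summing over those cubes gives
$$\int w=\sum_R c(R)+\gamma\,\frac{\mu(Q\setminus F)}{J_\alpha(Q)}\ge\gamma ,$$
because either the sum exceeds $\gamma$ or $F$ is negligible. Take $w_Q=w/\int w$. □

### 2.3. Data-driven estimator

Fix $\alpha$. For each $Q$ with $J_\alpha(Q)\ge L^2$, an unbiased estimator of $\int fw_Q$ is
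$$y_Q=\frac1{n\varepsilon}\sum_{i=1}^nw_Q(X_i)-\frac\theta\varepsilon\int w_Qh. \tag{2.5}$$
The construction below makes sense for any array $y=(y_Q)$. We call a function $u$ *compatible* with $y$ if
$$\Big|y_Q-\int uw_Q\Big|\le LJ_\alpha(Q)^{-1/2}\qquad\text{whenever }J_\alpha(Q)\ge L^2 .$$

Fix an integer $m$ with $2^m\ge4d\nu^2$, and put $K=2^{1+md/2}$. Let $Q^{(m)}$ be the set of dyadic subcubes of $Q$ that are $m$ levels finer. By Markov's inequality, a polynomial $P$ of degree less than $\nu$ oscillates by at most $\frac12\|P\|_{L^\infty(Q)}$ on each of them. If they all have weights, it follows that
$$\|P\|_{L^\infty(Q)}\le2\max_{Q'\in Q^{(m)}}\Big|\int Pw_{Q'}\Big| .$$
Let $\pi_Q$ be the polynomial of degree less than $\nu$ that minimizes $\sum_{Q'\in Q^{(m)}}(y_{Q'}-\int\pi_Qw_{Q'})^2$. Orthogonal projections are contractions, so for every $P$ as above,
$$\|\pi_Q-P\|_{L^\infty(Q)}\le K\max_{Q'\in Q^{(m)}}\Big|y_{Q'}-\int Pw_{Q'}\Big| . \tag{2.6}$$

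Let $Q_j(x)\in\mathcal D_j$ be the cube containing $x$, and set
$$\tau_j(x)=KL\max_{l\le j}\ \max_{Q'\in Q_l(x)^{(m)}}J_\alpha(Q')^{-1/2},\qquad\mathcal H(x)=\{j\ge0:\tau_j(x)\le K\}.$$
For $j$ in the finite set $\mathcal H(x)$, put $\hat f_j(x)=\pi_{Q_j(x)}(x)$. As in [4, 9], select
$$\hat A_j(x)=\max_{l\in\mathcal H(x),\,l\ge j}\big[|\hat f_j(x)-\hat f_l(x)|-2\tau_l(x)\big]_+,\qquad\hat\jmath(x)=\operatorname*{argmin}_{j\in\mathcal H(x)}\big[\hat A_j(x)+2\tau_j(x)\big],$$
taking the smallest minimizer. The estimator is $\hat f^\alpha(x)=\hat f_{\hat\jmath(x)}(x)$, with $\hat f^\alpha(x)=1$ if $\mathcal H(x)$ is empty.

## 3. Oracle inequality

For a bounded function $u$, define
$$B_j(x,u)=|u-P_ju|(x)+K\max_{Q'}\Big|\int(u-P_ju)w_{Q'}\Big|,\qquad B_j^*=\sup_{l\ge j}B_l .$$
The maximum runs over $Q'\in Q_j(x)^{(m)}$ with $J_\alpha(Q')\ge1$, and is zero if there are none. If all cubes of $Q_j(x)^{(m)}$ have weights, (2.6) with $P=P_ju$ gives
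$$|\pi_{Q_j(x)}(x)-u(x)|\le B_j(x,u)+K\max_{Q'}\Big|y_{Q'}-\int uw_{Q'}\Big| . \tag{3.1}$$

The following is the counterpart of [4, Theorem 3.1].

**Theorem 3.1.** *If $u$ is bounded and compatible with $y$, then for all $x\in\mathbb I$ and $j\in\mathcal H(x)$,*
$$|\hat f^\alpha(x)-u(x)|\le5B_j^*(x,u)+5\tau_j(x).$$

*Proof.* By (3.1), $|\hat f_l-u|\le B_l+\tau_l$ for $l\in\mathcal H(x)$. Since $\tau_l$ is nondecreasing, $\hat A_j\le2B_j^*$.

If $\hat\jmath\le j$, then $|\hat f_{\hat\jmath}-\hat f_j|\le\hat A_{\hat\jmath}+2\tau_j\le\hat A_j+4\tau_j$. If $\hat\jmath>j$, then $|\hat f_{\hat\jmath}-\hat f_j|\le\hat A_j+2\tau_{\hat\jmath}\le2\hat A_j+2\tau_j$. Both bounds are at most $4B_j^*+4\tau_j$. Adding $|\hat f_j-u|\le B_j+\tau_j$ proves the claim. □

**Remark 3.1.** The theorem is deterministic. We shall apply it both to (2.5) and to artificial data.

## 4. Three propositions

The first two propositions identify each $\mathcal R_i$ up to logarithms. The third compares $\Omega_{ik}$ with these risks and produces the exponent (1.2). We begin with the bias.

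**Lemma 4.1.** *Let $u$ satisfy (2.1), and let $\alpha\ge d-sr$. Then $\|B_0^*\|_\infty\lesssim1$ and $\|B_j^*\|_r\lesssim L2^{-js}$. If $s>d/r$, then also $\|B_j^*\|_\infty\lesssim2^{-j(s-d/r)}$.*

*Proof.* Put $\Delta_l=P_{l+1}u-P_lu$. Then $\|\Delta_l\|_r\lesssim2^{-ls}$. On each $R\in\mathcal D_{l+1}$ the function $\Delta_l$ is a polynomial, so
$$\|\Delta_l\|_{L^\infty(R)}\lesssim2^{ld/r}\|\Delta_l\|_{L^r(R)}.$$
Since $\|B_j\|_\infty\lesssim\|u-P_ju\|_\infty$, both uniform bounds follow. They also settle the case $r=\infty$.

Let $r<\infty$, $Q\in\mathcal D_j$ and $l\ge j$, and let $Q'\in Q^{(m)}$ have a weight. Lemma 2.2 gives $\int_Rw_{Q'}\lesssim2^{-(l-j)\alpha}$ for $R\in\mathcal D_{l+1}$. By Jensen's inequality,
$$|Q|\Big(\int|\Delta_l|w_{Q'}\Big)^r\lesssim2^{(l-j)(d-\alpha)}\|\Delta_l\|^r_{L^r(Q)} .$$
Because $d-\alpha\le sr$, the sum of the right side over $Q$ is $\lesssim2^{-jsr}$. Also,
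$$|Q|\Big(\int|u-P_lu|w_{Q'}\Big)^r\le n\|u-P_lu\|_{L^r(Q)}^r,$$
and the sum over $Q$ is $\lesssim2^{-jsr}$ for $l=j+\lceil s^{-1}\log_2n\rceil$.

Write $u-P_ju$ as this remainder plus $O(L)$ increments. We obtain $\|B_j\|_r\lesssim L2^{-js}$, and summing over levels gives the bound for $B_j^*$. □

**Proposition 4.1.** *Let $u$ satisfy (2.1), and let $\alpha\ge d-sr$. If $u$ is compatible with $y$, then*
$$\|\hat f^\alpha-u\|_p\lesssim L^3\Psi_\alpha(s,r).$$

*Proof.* Write $\Psi=\Psi_\alpha(s,r)$. Theorem 3.1 with $j=0$, or the convention for empty $\mathcal H(x)$, gives $\|\hat f^\alpha-u\|_\infty\lesssim1$. We show that, for a large constant $C$,
$$\big|\{|\hat f^\alpha-u|>CLa\}\big|\lesssim Lv,\qquad v:=(\Psi/a)^p,\qquad0<a\le1. \tag{4.1}$$
We may assume $v<1$. We may also assume $a\le\min\{1/L,2^{-ms}\}$, since otherwise the set is null.

Let $U_l$ be the union of the $Q\in\mathcal D_l$ with $a^2J_\alpha(Q)\le1$. It equals $\mathbb I$ once $2^{ld}\ge n$. Hence the first level $l_0$ with $|U_{l_0}|>v$ satisfies $l_0\lesssim L$. Let $U\subset U_{l_0}$ be a union of as few cubes of $\mathcal D_{l_0}$ as possible with $|U|>v$. Then $|U|\le2v$, or $U$ is a single cube.

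Since $a|U|^{1/p}>\Psi$, the triple $(l_0,a,U)$ is not admissible. Thus
$$2^{-l_0s}<a|U|^{1/r}. \tag{4.2}$$
In particular $l_0>m$. Put $j=l_0-m-1$.

For $m\le l<l_0$, replace each cube of $U_l$ by its ancestor of level $l-m$. The union $E$ of these ancestors has measure $\lesssim Lv$. For $x\notin E$ we have $\tau_j(x)\le KLa\le K$, so
$$|\hat f^\alpha(x)-u(x)|\le5B_j^*(x,u)+5KLa .$$

If $r=\infty$ or $U$ is a single cube, (4.2) reads $2^{-l_0(s-d/r)}<a$. This forces $s>d/r$, and Lemma 4.1 gives $\|B_j^*\|_\infty\lesssim a$. Otherwise, Lemma 4.1, Chebyshev's inequality and (4.2) give
$$|\{B_j^*>La\}|\lesssim(2^{-js}/a)^r\lesssim|U|\le2v .$$
This proves (4.1). Since $\Psi\ge n^{-1/2}$,
$$\|\hat f^\alpha-u\|_p^p\lesssim L^p\int_0^1a^{p-1}\min\{1,L\Psi^pa^{-p}\}\,da\lesssim L^{p+2}\Psi^p .\qquad□$$

**Proposition 4.2.** *For every $(n,\theta,h)$,*
$$L^{-1}\Psi_i\lesssim\mathcal R_i\lesssim L^3\Psi_i .$$
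*Moreover, if $f\in\mathcal F_i$, then $\|\hat f^{\alpha_i}-f\|_p\lesssim L^3\Psi_i$ outside an event of probability at most $4n\exp\{-L^2/(2M+1)\}$.*

*Proof.* We drop the index $i$.

*Upper bound.* Let $J=J_\alpha(Q)\ge L^2$. By Lemma 2.2, the variables $w_Q(X_i)/(n\varepsilon)$ lie in $[0,1/J]$, and their variances sum to at most
$$\frac{M}{n\varepsilon^2}\int w_Q^2(\theta h+\varepsilon)\le\frac MJ .$$
Since $LJ^{-1/2}\le1$, Bernstein's inequality gives
$$\mathbb P_f\Big\{\Big|y_Q-\int fw_Q\Big|>LJ^{-1/2}\Big\}\le2\exp\{-L^2/(2M+1)\}.$$
There are at most $2n$ such cubes, so Proposition 4.1 gives the last assertion. Truncating the estimator to $[0,M]$ and using $\Psi\ge n^{-1/2}$ gives $\mathcal R\lesssim L^3\Psi$.

*Lower bound.* Let $(j,a,U)$ be admissible. For each of its cubes $Q$, choose a negligible $F_Q$ with $\mu(Q\setminus F_Q)\le J_\alpha(Q)+1$. Drop from its defining family all $R$ with $\ell(R)^{d-\alpha}\le1/n$. Their total $\mu$-mass is at most $\sum\ell(R)^\alpha\le1$. Now $\mu(Q\setminus F_Q)\le3a^{-2}$, and all remaining cubes have level $O(L)$.

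For a cube $R$, let $\psi_R$ be a rescaled copy of a fixed smooth function, with $0\le\psi_R\le1$, $\psi_R=1$ on $R$, and support in the concentric double $2R$. Put
$$\zeta_Q=\prod_R(1-\psi_R),$$
the product running over the cubes of $F_Q$. Then $\zeta_Q=0$ on $F_Q$, and $\zeta_Q=1$ outside a set of measure at most $|Q|/8$.

Let $\phi_Q^\pm$ be rescaled smooth functions with values in $[0,1]$, supported inside the two halves of $Q$, each equal to $1$ on a set of measure $|Q|/4$. Set
$$c_Q^\pm=\frac{|Q|}{8\int\phi_Q^\pm\zeta_Q}\le1,\qquad\phi_Q=c_Q^+\phi_Q^+-c_Q^-\phi_Q^-,\qquad u_Q=\phi_Q\zeta_Q .$$
Then $|u_Q|\le1$, $\int u_Q=0$, $\|u_Q\|_1=|Q|/4$ and $\|u_Q\|_\mu^2\le3a^{-2}$.

Let $\zeta_{Q,l}$ be the partial product over cubes of level at most $l$, so that $\zeta_{Q,j}=1$. A point lies in boundedly many doubles $2R$ of each level. By Leibniz's rule, the derivatives of $\zeta_{Q,l}$ of order $\kappa\le\nu$ are therefore
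$$\lesssim\Big(\sum_{R:\ \ell(R)\ge2^{-l}}\ell(R)^{-1}\mathbf 1_{2R}\Big)^\kappa\lesssim2^{l\kappa}.$$
For signs $\sigma_Q=\pm1$, write
$$\sum_Q\sigma_Qu_Q=\sum_Q\sigma_Q\phi_Q+\sum_{l>j}\sum_Q\sigma_Q\phi_Q(\zeta_{Q,l}-\zeta_{Q,l-1}).$$
Terms with $l>j$ occur only if $\alpha=d-sr>0$. Each $F_Q$ has at most $2^{(l-j)\alpha}$ cubes of level $l$, so the $l$-th term has support of measure $\lesssim|U|2^{-(l-j)sr}$. By Lemma 2.1(ii) and (2.4), each of the $O(L)$ terms has Besov norm $\lesssim2^{js}|U|^{1/r}\le1/a$.

Thus, for a small constant $c$, all the functions $f_\sigma=1+(ca/L)\sum_Q\sigma_Qu_Q$ belong to the ball and are at least $1/2$. Two of them that differ in one sign satisfy (2.3). Assouad's lemma gives
$$\mathcal R^p\gtrsim(a/L)^p\sum_Q\|u_Q\|_p^p\gtrsim(a/L)^p|U| .$$
Take the supremum over admissible triples. □

**Proposition 4.3.** *For any two balls and every $(n,\theta,h)$,*
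$$\Omega_{12}\lesssim L^3(\Psi_1+\Psi_2)^{\chi_{12}} .$$

*Proof.* Number the balls so that $t_1\le t_2$, and use the weights for $\alpha=\alpha_1$. Let $f_i\in\mathcal F_i$ and $u=f_1-f_2$, with $\|u\|_\mu\le1$. By Jensen's inequality and Lemma 2.2,
$$J_\alpha(Q)\Big|\int uw_Q\Big|^2\le\int_Qu^2\,d\mu\le1\qquad\text{if }J_\alpha(Q)\ge1. \tag{4.3}$$

(i) *Suppose that $t_1=t_2$ or $s_1\le s_2$.* By (4.3), both $f_1$ and $f_2$ are compatible with the artificial data $y_Q=\int f_1w_Q$. Applying Proposition 4.1 twice gives
$$\|u\|_p\lesssim L^3\{\Psi_1+\Psi_\alpha(s_2,r_2)\}.$$
If $t_1=t_2$, the last term is $\Psi_2$.

Otherwise $s_1\le s_2$ and $s_1r_1<s_2r_2$. For $a\le1$ and $|U|\le1$, this implies
$$a|U|^{1/r_1}\le\big(a|U|^{1/r_2}\big)^{s_1/s_2}.$$
So a triple admissible for $(\alpha,s_2,r_2)$ is admissible for $(\alpha,s_1,r_1)$, and $\Psi_\alpha(s_2,r_2)\le\Psi_1$. In both cases the claim holds with $\chi_{12}=1$.

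(ii) *Suppose that $t_1<t_2$ and $s_1>s_2$.* Write
$$r=r_1,\qquad t=s_1r<d,\qquad\rho=\frac t{s_2}\in(r,r_2),\qquad\lambda=\Big(1-\frac d{2s_2}\Big)_+ .$$
By boundedness, $\|f_1-P_jf_1\|_\rho^\rho\lesssim\|f_1-P_jf_1\|_r^r\lesssim2^{-jt}$. Hence $u$ satisfies (2.1) with indices $(s_2,\rho)$, and $\alpha=d-s_2\rho$.

Fix $0<a\le1$ and a large constant $C$. Suppose that $v=|\{|u|>CLa\}|$ is positive. Let $j\ge0$ be minimal such that $\delta=2^{-j}$ satisfies $\delta^t\le a^\rho v$. Then
$$\delta^t\sim a^\rho v,\qquad \frac{\delta^d}{v}\le a^{d/s_2}v^{d/t-1}\le a^{d/s_2}. \tag{4.4}$$
Lemma 4.1 and Chebyshev's inequality give $|\{B_j>CLa/2\}|\le v/2$. Therefore at least $N=\lceil v\delta^{-d}/2\rceil$ cubes $Q\in\mathcal D_j$ contain a point where $|u|-B_j>Ka$.

Choose $N$ of them. By (3.1) with $y=0$ and by (4.3), each contains some $Q'\in Q^{(m)}$ with
$$J_\alpha(Q')<1\qquad\text{or}\qquad a^2J_\alpha(Q')\le\int_{Q'}u^2\,d\mu .$$
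These $N$ integrals sum to at most $1$, so at least half of them are at most $2/N$. By (4.4), we obtain at least $v\delta^{-d}/4$ cubes of level $j+m$ with
$$J_\alpha(Q')\le\max\Big\{1,\frac{4\delta^d}{a^2v}\Big\}\le4a^{-2\lambda}. \tag{4.5}$$

We now use these cubes for the first ball, with a different amplitude $b\in[a^{\rho/r},a^\lambda]$. The number $v_b=\delta^tb^{-r}$ lies in $[\delta^d,v]$. Let $U$ be the union of $\lceil v_b\delta^{-d}/4\rceil$ of the cubes in (4.5). Then $|U|\sim v_b$ and $b|U|^{1/r}\sim\delta^{s_1}$. So $(j+m,cb,U)$ is admissible for $(\alpha,s_1,r_1)$ when $c$ is a small constant, and
$$\Psi_1^p\gtrsim b^{p-r}\delta^t\sim b^{p-r}a^\rho v .$$

Take $b=a^\lambda$ if $p\ge r$, and $b=a^{\rho/r}$ if $p<r$. In both cases the right side equals $a^{\bar p}v$. Write $\chi=\chi_{12}$. Since $v\le1$ and $\bar p\chi\le p$,
$$v\le v^\chi\lesssim\Psi_1^{p\chi}a^{-p}.$$
Integrating over $a$ as in Proposition 4.1 gives $\|u\|_p\lesssim L^2\Psi_1^\chi$. □

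## 5. Adaptive estimations

We first determine the price of adaptation for each individual background.

**Theorem 5.1.** *For a finite family of balls, let $\Lambda=\max_{i,k}\Omega_{ik}/(\mathcal R_i+\mathcal R_k)$. Then, for every $(n,\theta,h)$,*
$$\max\{1,\Lambda/4\}\le\Pi\lesssim L^4+L\Lambda .$$

**Remark 5.1.** Lower bounds for $\mathcal R_i$ generally need many hypotheses. The theorem shows that, up to logarithms, every further obstruction caused by adaptation is visible on just two densities.

*Proof.* Clearly $\Pi\ge1$. Let $f\in\mathcal F_i$ and $f'\in\mathcal F_k$ satisfy $\|f-f'\|_\mu\le1$. The densities $(1+f)/2\in\mathcal F_i$ and $(1+f')/2\in\mathcal F_k$ satisfy (2.3). By the two-point bound, every estimator has
$$\mathcal R(\hat f,\mathcal F_i)+\mathcal R(\hat f,\mathcal F_k)\ge\tfrac14\|f-f'\|_p .$$
This gives $\Pi\ge\Lambda/4$.

For the upper bound we select by pairwise tests, in the manner of Birgé [2]. We use Le Cam's theorem [13, Chapter 16]: if $\int(\sqrt g-\sqrt{g'})^2\ge\eta$ for all $g$ in one convex set of densities and all $g'$ in another, then some test based on $n'$ observations has both error probabilities at most $e^{-n'\eta/2}$, uniformly over the two sets.

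Compute each $\hat f^{\alpha_i}$ from the first $\lfloor n/2\rfloor$ observations. This multiplies $\mu$ by at least $1/3$, and hence $\Psi_i$ by at most $\sqrt3$. Let $\tilde f_i$ be a point nearest to $\hat f^{\alpha_i}$ in a fixed finite $\mathcal R_i$-net of $\mathcal F_i$ for the $L^p$ norm. Put $\eta_i=CL^4\mathcal R_i$ with $C$ large, and
$$\mathcal C_i=\{f\in\mathcal F_i:\|f-\tilde f_i\|_p\le\eta_i\}.$$
These sets are convex and take finitely many values. If $f\in\mathcal F_i$, Proposition 4.2 shows that $f\in\mathcal C_i$ outside an event of probability $\lesssim ne^{-cL^2}$.

Whenever $\mathcal C_i$ and $\mathcal C_k$ are at $\|\cdot\|_\mu$-distance at least $L$, test one against the other with the remaining observations. By (2.2), the error probabilities are at most $e^{-cL^2}$. Among the indices that lose no test, choose $k$ with the smallest $\mathcal R_k$, and return $\tilde f_k$. If there is no such index, return $1$.

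Let $f\in\mathcal F_i$. Outside an event of probability $\lesssim ne^{-cL^2}$, we have $f\in\mathcal C_i$ and $i$ loses no test. Then $\mathcal R_k\le\mathcal R_i$, and no test was run between $i$ and $k$. So there are $f'\in\mathcal C_i$ and $f''\in\mathcal C_k$ with $\|f'-f''\|_\mu<L$. Shrinking both toward the constant $1$ by the factor $1/L$ shows that $\|f'-f''\|_p\le L\Omega_{ik}$. Therefore
$$\|\tilde f_k-f\|_p\le\eta_k+L\Omega_{ik}+2\eta_i\lesssim(L^4+L\Lambda)\mathcal R_i .$$
On the exceptional event the error is at most $M$. Its contribution is $\lesssim\mathcal R_i$, because $\mathcal R_i\gtrsim n^{-1/2}/L$. □

The sharpness of (1.2) will come from backgrounds that vanish on periodic arrays of small windows, a geometry familiar from homogenization [5]. For integers $0\le z<z'$, let $W(z,z')$ be the union of the level-$z'$ subcubes at the lowest corners of all cubes of $\mathcal D_z$.

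**Lemma 5.1.** *Let $t=d-\alpha$ and $j^*=z'-(z'-z)d/t\le z$. Suppose that $Q\in\mathcal D_j$ with $j\le j^*$, and that $\iota\ge A$ on $Q\cap W(z,z')$. Then $J_\alpha(Q)\ge A2^{-z'd}/2$.*

*Proof.* The condition $j\le j^*$ is equivalent to $(z-j)d\ge(z'-j)\alpha$. The fraction of $Q\cap W(z,z')$ contained in a cube of level $l\ge j$ is at most
$$2^{-(l-j)d}\ \ (l\le z),\qquad2^{-(z-j)d}\ \ (z\le l\le z'),\qquad2^{-(z-j)d-(l-z')d}\ \ (l\ge z').$$
Each bound is at most $2^{-(l-j)\alpha}$. So a negligible set covers at most a fraction $\gamma$ of $Q\cap W(z,z')$, whose measure is at least $2^{-z'd}$. □

We can now state the main result.

**Theorem 5.2.** *Consider a finite family of balls, with exponents $\chi_{ik}$ given by (1.2).*

*(i) For every $(n,\theta,h)$,*
$$\Pi\lesssim L^5\max_{i,k}(\mathcal R_i+\mathcal R_k)^{\chi_{ik}-1}.$$

*(ii) Suppose that $\chi_{12}<\chi'<1$. There are a Borel set $S\subset\mathbb I$ with $|S|\ge1/2$ and constants $\beta\in(0,1/2)$, $c_0>0$ such that, for $h=\mathbf 1_S/|S|$, $\theta=1-n^{-\beta}$ and infinitely many $n$,*
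$$\mathcal R_1+\mathcal R_2\le n^{-c_0}\qquad\text{and}\qquad\Pi\ge(\mathcal R_1+\mathcal R_2)^{\chi'-1}.$$

**Corollary 5.1.** *If no two balls of a finite family satisfy*
$$s_1>s_2,\qquad s_1r_1<\min\{s_2r_2,d\},\qquad p<r_1\Big(1+\frac{s_1-s_2}{\min\{s_2,d/2\}}\Big), \tag{5.1}$$
*then $\sup_{\theta,h}\Pi\lesssim(\ln n)^5$. If some pair satisfies (5.1), there are a fixed $h\le2$, ratios $\theta_n\to1$ and $c>0$ such that $\Pi\ge n^c$ for infinitely many $n$.*

Indeed, (5.1) is equivalent to $t_1<t_2$ together with $p<\bar p$.

**Remark 5.2.** Failure requires a ball with $s<d/r$. For all balls with $d/r\le s<\nu$ we have $\alpha=0$. The proof of Proposition 4.2 shows that $\hat f^0$, truncated to $[0,n]$, is within $O(L^4)$ of minimax on each of them. It uses none of $s,r,q,p,M$.

**Remark 5.3.** The elbow at $s_2=d/2$ comes from (4.5). A difference of size $a$ that is undetectable as a whole leaves very little information in a typical cell. The first ball can then hide a perturbation of size $a^\lambda$ in such a cell, and this size reaches order one exactly when $s_2\le d/2$.

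*Proof of Theorem 5.2.* Propositions 4.2 and 4.3 give $\Omega_{ik}\lesssim L^4(\mathcal R_i+\mathcal R_k)^{\chi_{ik}}$. Part (i) follows from Theorem 5.1.

For (ii), number the balls so that $t_1<t_2$, and write $r=r_1$ and $t=t_1=s_1r$. Choose $\xi$ with $1/\chi'<\xi<\bar p/p$. We construct two arrays of windows. Each array makes one ball easy to estimate, while the two balls can still imitate each other on both arrays.

*Step 1: the background.* Choose an integer $z_1$ with
$$z_1s_2(\bar p-p\xi)\ge d, \tag{5.2}$$
and put $z_1'=z_1+1$. Choose positive integers $z_2<z_2'$ with
$$t_1<\frac{d(z_2'-z_2)}{z_2'}<t_2 . \tag{5.3}$$
Put $j_i^*=z_i'-(z_i'-z_i)d/t_i$. By (5.3), $j_2^*>0$. Multiplying $(z_2,z_2')$ by a large integer, we may assume $j_2^*\ge p\xi z_1$. In particular $z_2>z_1$. Finally, fix an integer $D\ge2dz_2'+4\xi z_1s_2$, and set $\beta=\frac12-z_1s_2/D$.

Let
$$Z_N=W(Nz_1,Nz_1')\cup W(Nz_2,Nz_2'),$$
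so that $|Z_N|\le2^{1-N}$. Put $N_1=3$. Given $N_1,\dots,N_k$, take a dyadic cube $G_{k+1}$ disjoint from $Z_{N_1},\dots,Z_{N_k}$. Then choose an integer
$$N_{k+1}\ge\max\{DN_k+2,\ 1/|G_{k+1}|\}.$$
The sets $Z_{N_k}$ are finite unions of dyadic cubes, with total measure at most $1/2$, so the construction can always be continued. Let $S=\mathbb I\setminus\bigcup_kZ_{N_k}$.

Fix a large $k$, and write
$$N=N_k,\qquad G=G_k,\qquad n=2^{DN},\qquad a=2^{-Nz_1s_2}.$$
Then $n\varepsilon^2=a^{-2}$, and consequently
$$\iota\ge\tfrac12a^{-2}\ \text{ on }\mathbb I,\qquad\iota\le a^{-2}\ \text{ on }S,\qquad\iota\ge\sqrt n\ \text{ on }Z_N. \tag{5.4}$$

*Step 2: both minimax risks are small.* Let $(j,b,U)$ be admissible for $(\alpha_i,s_i,r_i)$. If $j\le Nj_i^*$, Lemma 5.1 and the choice of $D$ give $J_{\alpha_i}(Q)\ge\frac12a^{-2\xi}$ on $\mathcal D_j$. Hence $b\lesssim a^\xi$.

If $i=2$ and $j>Nj_2^*$, then
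$$b|U|^{1/p}\le\big(b|U|^{1/r_2}\big)^{1/p}\le2^{-Nj_2^*s_2/p}\le a^\xi .$$

Now let $i=1$ and $j>Nj_1^*$, so that $j\ge Nz_1-Nd/t$. By (5.4), $J_{\alpha_1}(Q)\gtrsim a^{-2}|Q|$, and therefore $b\lesssim a2^{jd/2}$. Combining this with $b\le1$ and $b^r|U|\le2^{-jt}$ gives
$$b^p|U|\lesssim\begin{cases}2^{-jps_1},&p\le r,\\ 2^{-jt},&p>r,\ s_2\le d/2,\\ a^{p-r}2^{-j(t-(p-r)d/2)},&p>r,\ s_2>d/2.\end{cases}$$
In the last case, $p<\bar p$ means $t-(p-r)d/2>rs_2$. So in all three cases the coefficient of $-j$ lies in $(0,t]$. At $j=Nz_1$, each bound equals $a^{\bar p}$. By (5.2),
$$b^p|U|\lesssim a^{\bar p}2^{Nd}\le a^{p\xi}.$$
Thus $\Psi_1+\Psi_2\lesssim a^\xi$, and Proposition 4.2 gives
$$\mathcal R_1+\mathcal R_2\lesssim L^3a^\xi. \tag{5.5}$$

*Step 3: the modulus is large.* Take a nonzero smooth $\varphi_0$ with values in $[0,1]$ and support in $(\frac12,\frac34)^d$. Put $\varphi(x)=\varphi_0(x)-\varphi_0(x-e_1/4)$, where $e_1$ is the first coordinate vector. Let $\Phi$ be the sum of the rescaled copies of $\varphi$ on the cubes of level $Nz_1$ in $G$. It vanishes outside $G$ and on $W(Nz_1,Nz_1')$.

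Let $\Gamma=\sum_R\psi_R$, where $R$ runs over the windows of $W(Nz_2,Nz_2')$, extended periodically to $\mathbb R^d$. The supports are disjoint, so $0\le\Gamma\le1$, with $\Gamma=1$ on these windows. Define
$$f_1=1+ca\,\Phi\Gamma,\qquad f_2=1+ca\,\Phi . \tag{5.6}$$
The shift $2^{-Nz_1-2}e_1$ is a period of $\Gamma$, so $\int\Phi\Gamma=\int\Phi=0$. By Lemma 2.1(ii) and (5.3),
$$\|\Phi\Gamma\|_{B^{s_1}_{r_1,q_1}}\lesssim2^{Nz_2's_1}\,2^{-N(z_2'-z_2)d/r_1}\le1,\qquad\|a\Phi\|_{B^{s_2}_{r_2,q_2}}\lesssim1 .$$
Hence $f_i\in\mathcal F_i$ for a small constant $c$.

The difference $f_2-f_1=ca\Phi(1-\Gamma)$ vanishes on $Z_{N_1},\dots,Z_{N_k}$. The later sets $Z_{N_l}$ have total measure at most $2^{2-N_{k+1}}\le1/n$, and so $\mu$-mass at most $1$. By (5.4),
$$\|f_2-f_1\|_\mu^2\le c^2a^2(a^{-2}+1)\le1 .$$
The support of $\Gamma$ occupies at most a fraction $2^{d-N}$ of $G$. Therefore
$$\Omega_{12}\ge\|f_2-f_1\|_1\ge ca|G|\big(\|\varphi\|_1-2^{d-N}\big)\gtrsim a/L. \tag{5.7}$$

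The number $a$ is a fixed negative power of $n$, and $\xi\chi'>1$. For large $k$, (5.5) and (5.7) thus give $\mathcal R_1+\mathcal R_2\le n^{-c_0}$ and $\Omega_{12}\ge4(\mathcal R_1+\mathcal R_2)^{\chi'}$. Theorem 5.1 completes the proof. □

## 6. Examples

The first example shows the size of the loss for two familiar classes.

**Example 6.1.** Let $d=3$. Let $\mathcal F_1$ be a ball of the Sobolev space $H^1=B^1_{2,2}$, and $\mathcal F_2$ a ball of the Hölder space $B^{1/2}_{\infty,\infty}$. Then
$$\chi_{12}=\tfrac12\ \ (p\le2),\qquad\chi_{12}=\tfrac p4\ \ (2\le p\le4),\qquad\chi_{12}=1\ \ (p\ge4).$$
Adaptation at a logarithmic price is possible for all $(\theta,h)$ exactly when $p\ge4$. Under $L^2$ loss, not knowing the class can raise the risk from $\mathcal R_1+\mathcal R_2$ to nearly its square root.

The second example shows that failure is not confined to $\theta\to1$.

**Example 6.2.** Let $\theta=1/2$, $d=1$, $p=5$, $(s_1,r_1)=(\frac{29}{150},5)$ and $(s_2,r_2)=(\frac16,6)$. For $n=2^{200N}$, put $G=[0,2^{-95N})$, and let $h$ be the uniform density on
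$$G\setminus\big(W(125N,125N+1)\cup W(126N,180N)\big).$$
We claim that $\Pi\gtrsim n^{1/1200}/L^3$ for large $N$.

Here $\iota\le n|G|$ where $h>0$, and $\iota=n/2$ elsewhere. Use (5.6) with these two arrays and $a=2^{-5N}$. By Lemma 2.1(ii), the Besov norms of $a\Phi\Gamma$ and $a\Phi$ are at most of the orders
$$a\,2^{180Ns_1}2^{-149N/5}=1\qquad\text{and}\qquad a\,2^{125N/6}2^{-95N/6}=1,$$
respectively. Also $\|f_2-f_1\|_\mu^2\le c^2a^2n|G|^2=c^2$. Hence $\Omega_{12}\gtrsim a|G|^{1/5}=2^{-24N}$.

To bound $\Psi_i$, let $(j,b,U)$ be admissible, and treat separately the cubes contained in $G$ and the others. The latter satisfy $J_{\alpha_i}(Q)\gtrsim n|Q|$. Since $p\le r_i$ and $s_i\ge1/6$, they contribute
$$b|U|^{1/5}\lesssim\min\{2^{-j/6},(2^j/n)^{1/2}\}\le n^{-1/8}=2^{-25N}.$$

For $U\subset G$, the thresholds in Lemma 5.1 are $125N-\frac1{29}$ for the first ball and $126N$ for the second. Up to the threshold, $J_{\alpha_i}(Q)\gtrsim2^{20N}$, so $b|U|^{1/5}\lesssim2^{-29N}$. Beyond it, (2.4) gives
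$$b|U|^{1/5}\lesssim2^{-125Ns_1}\quad(i=1),\qquad b|U|^{1/5}\le2^{-21N}|G|^{1/30}\quad(i=2).$$
Both right sides equal $2^{-145N/6}$. Proposition 4.2 and Theorem 5.1 now give $\Pi\gtrsim2^{N/6}/L^3$, as claimed.

## 7. Conclusions and future research

For model (1.1) with known $\theta$ and $h$, we have determined the price of $L^p$ adaptation over any finite family of Besov balls of bounded densities, up to logarithmic factors. Its worst case is governed by the exponent (1.2).

The range $s<d/r$, singled out in [4], turns out to be different in kind. When all balls have $s\ge d/r$, adaptation costs at most logarithms for every background. Below that threshold, different balls may have to rely on different parts of the sample space, and (5.1) describes exactly when some background makes this conflict cost a power of $n$.

Three questions remain. The logarithmic factors have not been optimized. For fixed $\theta$, condition (5.1) is necessary for failure and Example 6.2 shows that failure occurs, but we have not identified all the failing pairs. Finally, our weights use $h$ exactly, and the case where $h$ is known only through a second sample is not covered.
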